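# Reachability in Conflict Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which solutions of a system of linear inequalities can be returned by the conflict resolution algorithm of Korovin, Tsiskaridze and Voronkov, when the variable order and the initial assignment are part of the input. If conflicts and values may be chosen freely, then deciding whether a given solution can be returned is complete for nondeterministic doubly exponential time. Finding any one solution that the algorithm can return is EXPTIME-hard, and can be done in exponential time. The second hardness result uses systems on which the algorithm has no choices at all, so it applies to every strategy for selecting conflicts and values.

## 1 Introduction

In this paper we investigate the set of possible outputs of the *conflict resolution algorithm* CRA [9]. The algorithm solves a system of linear inequalities by repairing an initial assignment. Like the Fourier-Motzkin method, it derives new inequalities by combining a lower and an upper bound on a variable.

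It is remarked in [9] that the Fourier-Motzkin method can produce every solution of the input system. This is not so for CRA, which changes the value of a variable only when that value violates a constraint. We call a solution *reachable* if some run of CRA returns it, and we ask which solutions are reachable.

Checking a solution and finding a solution both take polynomial time. For reachable solutions, with the variable order and the initial assignment given, we prove the following.

- Checking that a solution is reachable is 2-NEXPTIME-complete (Theorem 1).
- Finding some reachable solution is EXPTIME-hard, even if the solution set is a line segment and CRA has only one run (Theorem 2). Exponential time suffices (Theorem 3).

The corresponding problems for the simplex method with Dantzig's rule are PSPACE-complete [4]. Our lower bounds are higher, and they exclude polynomial time without any complexity assumption. In particular, for a prescribed order and initial assignment, no strategy for selecting conflicts and values makes CRA polynomial. Neither does any shortcut that preserves its possible outputs.

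Section 2 recalls the algorithm. In Section 3 we state Theorem 1 and prove its upper bound. Section 4 builds a doubly exponential run, which Section 5 uses as a clock to complete the proof. Sections 6 and 7 contain Theorems 2 and 3. Section 8 gives two extensions, and Section 9 discusses related work.

## 2 Preliminaries

A *constraint* is a non-strict linear inequality with rational coefficients, taken up to a positive factor. A *system* is a finite set of constraints together with a total order $\succ$ on its variables, say $x_n\succ\dots\succ x_1$. We assume that every input constraint contains a variable. An *assignment* $\sigma$ maps variables to $\mathbb Q$, and $p\sigma$ denotes the value of a linear polynomial $p$. We write $|p|\le q$ for the two constraints $p\le q$ and $-p\le q$.

The *level* of a constraint is its greatest variable, or the index of that variable. A constraint without variables has level 0. A constraint of level $x$ is either a *lower bound* $x\ge p$ or an *upper bound* $x\le q$, where $p$ and $q$ contain only smaller variables. Two such bounds form a *conflict* if $p\sigma>q\sigma$. Their *resolvent* is $p\le q$.

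The *interval* of $x$ is the set of values of $x$ that satisfy all current constraints of level $x$, the smaller variables being fixed by $\sigma$. It is empty exactly when there is a conflict at this level.

**Algorithm 1** CRA [9], with input system $S$ and initial assignment $\sigma$

```
1: k := 1
2: while k ≤ n do
3:     if σ violates a constraint of level k then
4:         while there is a conflict at level k do
5:             choose one and add its resolvent to S          (CR)
6:             k := the level of the resolvent
7:             if k = 0 then return "unsatisfiable"
8:         give x_k any value in its interval                 (AR)
9:     k := k + 1
10: return σ
```

A *run* is an execution with some choices at lines 5 and 8. Executions of these lines are *inferences*, and AR-inferences are also called *updates*. We use the following facts from [9, Theorem 1 and Lemmas 1, 6, 7].

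- Every run terminates with a correct answer.
- When the algorithm is at level $k$, the assignment satisfies all constraints of smaller levels.
- A variable is updated only if its old value violates a constraint of its level.
- No constraint is added twice.

EXPTIME denotes deterministic time $2^{\mathrm{poly}}$, and 2-NEXPTIME denotes nondeterministic time $2^{2^{\mathrm{poly}}}$. Numbers are written in binary, and reductions are polynomial-time many-one reductions.

## 3 Reachable Solutions

An assignment $\tau$ is *reachable from* $(S,\sigma)$ if some run of CRA on $S$ with initial assignment $\sigma$ returns $\tau$.

*Example 1.* Let $S=\{x_1+x_2\ge2,\ x_2\le1\}$ and $\sigma=0$. The algorithm derives $x_1\ge1$ and updates $x_1$. It then updates $x_2$ only if the new value of $x_1$ is less than 2. The reachable set is therefore
$$\{1\le x_1<2,\ \ 2-x_1\le x_2\le1\}\ \cup\ \{x_1\ge2,\ x_2=0\}.$$
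It is neither convex nor closed, and it omits the solution $(2,1)$. ❑

**Theorem 1.** *Given a system $S$ with its variable order and assignments $\sigma,\tau$, it is 2-NEXPTIME-complete to decide whether $\tau$ is reachable from $(S,\sigma)$. This remains true if $\sigma=0$ and $\tau$ is a solution of $S$.*

The proof is divided into five lemmas. The first two give the upper bound. We write $\ell$ for the length of the input.

**Lemma 1.** *Every constraint occurring in a run can be written with integer coefficients of absolute value at most $B=2^{2^{O(\ell)}}$.*

*Proof.* After clearing denominators, the input coefficients are bounded by some $B_0=2^{O(\ell)}$. If two constraints have integer coefficients bounded by $b$, then their resolvent can be written with integer coefficients bounded by $2b^2$, and its level is smaller. By downward induction on $k$, the bound $\frac12(2B_0)^{2^{n-k}}$ holds at level $k$. ❑

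**Lemma 2.** *Reachability is in 2-NEXPTIME.*

*Proof.* By Lemma 1 a run has at most $(2B+1)^{n+1}$ CR-inferences. Without a CR-inference the level only increases. Hence every run has at most doubly exponential length.

Guess a run with the values omitted. That is, guess the outcome of every test, a violated constraint for each successful test at line 3, and the pair chosen at each execution of line 5. This determines the current system at every step.

Introduce an unknown for each update. The guess describes a run returning $\tau$ exactly when the unknowns satisfy these conditions:

1. Each guessed constraint is violated, and each chosen pair is a conflict.
2. All constraints of the current level hold at each failed test at line 3 and after each update. The latter also certifies the exit from line 4.
3. The final assignment is $\tau$.

This is a conjunction of strict and non-strict linear inequalities of doubly exponential size. Its solvability over $\mathbb Q$ can be decided in time polynomial in that size [14]. ❑

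## 4 A Long Run

In this section we construct a run in which one variable decreases doubly exponentially many times.

**Lemma 3.** *For $m\ge1$ one can construct, in time polynomial in $m$, a system $K_m$, an initial assignment, and a variable $h$ with initial value 1 having the following property. Some run returns the zero assignment and updates $h$ at least $2^{2^m}$ times, and each of these updates decreases $h$.*

*Proof.* We first describe a small system with many consequences, and then make CRA derive them.

*The consequences.* Put $J=2m$ and define sets of positive integers by $A_0=\{1,2\}$ and
$$A_{j+1}=\{ab\mid a,b\in A_j\}\quad(j\text{ even}),\qquad A_{j+1}=\{a+b-1\mid a,b\in A_j\}\quad(j\text{ odd}).$$
If $j$ is even and $A_j$ contains $1,\dots,N$, then $A_{j+1}$ contains $1,\dots,N$ and $N,2N,\dots,N^2$. So $A_{j+2}$ contains $1,\dots,N^2$. Hence $|A_J|\ge2^{2^m}$.

Take variables $u_0\succ v_0\succ q_0\succ u_1\succ\dots\succ u_J\succ v_J\succ q_J\succ\delta$. We write $p\lesssim p'$ for a constraint $p\le p'+c\delta$ with some $c>0$. Let $T$ consist of the following constraints, all with $c=1$:
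$$
\begin{array}{ll}
v_0\lesssim u_0,\quad 2v_0\lesssim u_0,\quad u_J\lesssim q_J,\quad q_J\lesssim0;&\\
u_j\lesssim q_j,\quad v_{j+1}\lesssim v_j&(j<J);\\
u_j\lesssim u_{j+1},\quad q_j\lesssim v_j&(j<J\text{ even});\\
u_j\lesssim u_{j+1}+v_{j+1}-q_j&(j<J\text{ odd}).
\end{array}
$$
Suppose that $j<J$ and we have $av_j\lesssim u_j$ for all $a\in A_j$. Taking resolvents at the levels $u_j$, $v_j$, $q_j$ in turn gives the following constraints for all $a,b\in A_j$.

| Level | $j$ even | $j$ odd |
|---|---|---|
| $v_j$ | $bv_j\lesssim q_j$ and $av_j\lesssim u_{j+1}$ | $bv_j\lesssim q_j$ and $av_j\lesssim u_{j+1}+v_{j+1}-q_j$ |
| $q_j$ | $bv_{j+1}\lesssim q_j$ and $aq_j\lesssim u_{j+1}$ | $bv_{j+1}\lesssim q_j$ and $q_j\lesssim u_{j+1}-(a-1)v_{j+1}$ |
| $u_{j+1}$ | $ab\,v_{j+1}\lesssim u_{j+1}$ | $(a+b-1)v_{j+1}\lesssim u_{j+1}$ |

In the last row we keep one constraint for each element of $A_{j+1}$. At the end we also derive $av_J\lesssim q_J$ for all $a\in A_J$. Let $F$ be $T$ together with all these *derived* constraints.

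Rename the variables other than $\delta$ as $\xi_\nu\succ\dots\succ\xi_1$, so that $\xi_2=v_J$. By inspection, $F$ has three properties.

- (a) Each level $\xi_k$ has an upper bound. Its upper bounds are either all in $T$ or all outside $T$, and likewise for its lower bounds. Those outside $T$ are resolvents of constraints of $F$ of level $\xi_{k+1}$.
- (b) All constraints are homogeneous in $(\xi,\delta)$ and hold strictly at $\xi=0$, $\delta=1$.
- (c) Level $\xi_2$ has at least $2^{2^m}$ derived upper bounds and no lower bound.

Fix $\delta=1$. By (b), $F$ holds strictly on a small cube around $\xi=0$. Choose a rational point $g$ in this cube at which distinct bounds of the same level have distinct values. This only requires avoiding finitely many hyperplanes.

Now multiply $g$ and $\delta$ by a small rational $\varepsilon>0$, keeping the name $g$, so that all $g_k$ and the values of all bounds at $g$ lie in $(-1,1)$. With $\delta=\varepsilon$, every point $g^{(k)}=(g_1,\dots,g_k,0,\dots,0)$, $0\le k\le\nu$, satisfies $F$ strictly. In particular, at $g$ all lower bounds are negative and all upper bounds are positive.

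*The system.* The variables of $K_m$ are
$$w_0\prec w_1\prec\dots\prec w_\nu\prec x_1\prec\dots\prec x_\nu\prec f_\nu\prec\dots\prec f_1\prec f_0 .$$
From now on $\delta$ stands for $w_0$ and $\xi_k$ stands for $x_k-w_k$. This substitution turns level $\xi_k$ into level $x_k$ and commutes with taking resolvents. The constraints of $K_m$ are those of $T$ and
$$w_k\ge0,\qquad f_k\ge w_k,\qquad f_k\le0\qquad(0\le k\le\nu).$$
Initially $w_k=-1$, $x_k=1$ and $f_k=0$. We put $h=x_2$. Note that $g$ and $\varepsilon$ do not occur in the input.

*The run.* All $w_k$ must be updated first. We choose $w_0=\varepsilon$ and $w_k=1-g_k>0$ for $k\ge1$, which gives $\xi=g$. Then we perform stages $k=\nu,\dots,1$. At the start of stage $k$:

- $\xi=g^{(k)}$ and $w_i=0$ for $i>k$;
- $w_0,\dots,w_k$ have the values just chosen, and $x_1,\dots,x_k$ have never been updated;
- the constraints present at the $x$-levels are those of $T$ and those of $F$ of levels above $x_k$.

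All levels below $f_k$ are satisfied, so the algorithm climbs to $f_k$. There it derives $w_k\le0$ and sets $w_k=0$. This makes $\xi_k=1$, and the algorithm climbs to $x_k$. No conflict arises at level $x_k$ during the stage, since the value $\xi_k=0$ satisfies all bounds of $F$ at this level.

Suppose that $\xi_k$ satisfies the bounds present at level $x_k$ but violates a derived bound $c$ of that level. Then the algorithm moves to $x_{k+1}$, where the premises of $c$ form a conflict. We choose this conflict. The algorithm adds $c$, returns to $x_k$, and has to update it. We call this *learning* $c$.

If the upper bounds of level $x_k$ are derived, we learn them in decreasing order of value. After each one except the last, we move $\xi_k$ onto the new bound, so that it violates the next. If instead they belong to $T$, then $\xi_k=1$ violates them at once. In both cases all upper bounds are now present and an update of $x_k$ is pending.

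If there are derived lower bounds, we use this update to set $\xi_k=-1$ and learn them in increasing order in the same way. Again an update is pending at the end. We use the last pending update to set $\xi_k=0$. This completes the stage and restores the invariant.

After stage 1 the algorithm climbs to $f_0$, derives $w_0\le0$, and sets $w_0=0$. All variables are now zero and all constraints are homogeneous, so the zero assignment is returned. The variable $h$ is updated only in stage 2, when $h=\xi_2$. By (c), it is updated at least $2^{2^m}$ times and decreases each time. ❑

## 5 Simulating Machines

We now attach a machine to this clock. The difficulty is that a run may choose arbitrary values in the intervals, and need not drive the clock as in Lemma 3. We control all runs by using the fact that a variable may move only when it violates a constraint. This permission is a disjunction of strict inequalities, so it can check a clause.

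An *open formula* is built from strict linear inequalities by $\wedge$ and $\vee$. Let $\Phi(R,R')$ be an open formula in two 4-tuples of variables. A *$\Phi$-path of length $t$* is a sequence of rational points $R^0,\dots,R^t\in[0,1]^4$ with $\Phi(R^{i-1},R^i)$ for $1\le i\le t$.

**Lemma 4.** *Fix an open formula $\Phi$ and a rational $R^*\in[0,1]^4$ with $\Phi(R^*,R^*)$. Given a rational $R^0\in[0,1]^4$ and $m\ge1$ in unary, one can construct in polynomial time a system $S$, an assignment $\sigma$ and a solution $\tau$ of $S$ such that:*

1. *if a run with $t$ inferences returns $\tau$, then there is a $\Phi$-path from $R^0$ to $R^*$ of length at most $t$;*
2. *if there is a $\Phi$-path from $R^0$ to $R^*$ of length at most $2^{2^m}-5$, then $\tau$ is reachable from $(S,\sigma)$.*

*Proof.* Take new variables $a_1,a_2,o_1,o_2,z$ and two 4-tuples of new variables $r_1,r_2$. The *registers* are the tuples of polynomials $R_i=r_i-(o_i,o_i,o_i,o_i)$. Let
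$$\Psi_1=(o_1o_2<0)\wedge\Phi(R_2,R_1),\qquad \Psi_2=(o_1o_2>0)\wedge\Phi(R_1,R_2).$$
The sign conditions can be written as open formulas, so each $\Psi_i$ has a conjunctive normal form. We regard a clause $C$ as a set of linear polynomials, asserting that some $\lambda\in C$ is positive. Scale these polynomials so that $|\lambda|\le1$ whenever $|o_1|,|o_2|\le1$ and $R_1,R_2\in[0,1]^4$. Take a new variable $d_{i,C}$ for each clause $C$ of $\Psi_i$.

Insert the new variables into the order of $K_m$ immediately above $h$. In increasing order they are $a_1,a_2,o_1,o_2$, the $r$-variables, the $d$-variables, and $z$. The system $S$ consists of $K_m$ and, for $i=1,2$ and all clauses $C$ of $\Psi_i$,
$$
\begin{array}{lr}
|a_i|\le h,&(1)\\
|o_i|\le1,\quad |o_i-a_i|\le1,&(2)\\
R_i\in[0,1]^4,&(3)\\
|d_{i,C}-o_i|\le2-\lambda\quad(\lambda\in C),\qquad&(4)\\
|d_{i,C}-o_i|\le z.&(5)
\end{array}
$$
The assignment $\sigma$ extends that of Lemma 3 by $a_i=o_i=d_{i,C}=-1$, $R_i=R^0$ and $z=0$. It satisfies (1)–(5). The assignment $\tau$ is zero on the variables of $K_m$ and has $a_i=z=0$, $o_i=d_{i,C}=-1$ and $R_i=R^*$. It is a solution of $S$.

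*Part 1.* Consider any run returning $\tau$. Call the levels of the $r$-variables, the $d$-variables and $z$ *inner*. Constraints above level $z$ contain no new variables, and neither do their resolvents. So a constraint can be added at an inner level only through a conflict at an inner level.

There can be no first such conflict. Indeed, the interval of a component of $r_i$ is $[o_i,o_i+1]$. When the algorithm is at $d_{i,C}$, constraints (2) and (3) hold, so the interval contains $o_i$. Finally, $z$ has no upper bound. Hence, whenever the algorithm enters the inner levels, it crosses all of them in one *pass*, and they contain only input constraints.

Let $\sigma_0=\sigma$, and let $\sigma_j$ be the assignment at the end of the $j$-th pass. Each $\sigma_j$ satisfies (1)–(5), and the last one agrees with $\tau$ on the new variables. Every update of $z$ increases it, and $z$ starts and ends at 0. So $z$ is always 0, and $d_{i,C}=o_i$ holds in every $\sigma_j$.

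Compare $\sigma_{j-1}$ with $\sigma_j$. If $o_i$ has the same value in both, then $r_i$ is not updated in the pass, and $R_i$ is unchanged. Otherwise every $d_{i,C}$ is updated, so its old value violates (4). Thus each clause $C$ of $\Psi_i$ contains some $\lambda$ with
$$2\ \ge\ |o_i\sigma_{j-1}-o_i\sigma_j|\ >\ 2-\lambda\sigma_j .$$
This means that $\sigma_j$ satisfies $\Psi_i$.

Since $\Psi_1$ and $\Psi_2$ are incompatible, at most one register changes between $\sigma_{j-1}$ and $\sigma_j$. Its new content is a $\Phi$-successor of the content of the other register. By induction, each register holds in $\sigma_j$ the end of a $\Phi$-path from $R^0$, whose length is at most the number of updates made so far. In the last $\sigma_j$ both registers hold $R^*$.

*Part 2.* Append between one and four copies of $R^*$ to the given path. We obtain a path $R^0,\dots,R^N$ such that $N$ is a multiple of 4, $N<2^{2^m}$, and $R^{N-1}=R^N=R^*$.

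Follow the run of Lemma 3. The new levels need attention only just after an update of $h$. There we shall make only updates, so the run on $K_m$ is undisturbed. After each crossing of the new levels we maintain
$$o_i\in\{-1,1\},\qquad a_i=ho_i,\qquad d_{i,C}=o_i,\qquad z=0 .$$

Consider the $j$-th update of $h$, where $j\le N$. The new value of $h$ lies in $(0,1)$. Let $i=1$ if $j$ is odd and $i=2$ otherwise. We shall negate $o_i$ and keep $o_{3-i}$.

- Since $h$ has decreased, both $a_1$ and $a_2$ violate (1). Set each to $h$ times the intended new value of the corresponding $o$-variable.
- The old value of $o_i$ is at distance $1+h$ from $a_i$, so it violates (2). Negate it. The variable $o_{3-i}$ satisfies (2).
- Every component of $R_i$ has now shifted by 2 and violates (3). Update $r_i$ so that $R_i=R^j$. The other register holds $R^{j-1}$.
- The pair $(o_1,o_2)$ cycles through $(1,-1),(1,1),(-1,1),(-1,-1)$, so $\Psi_i$ now holds. Each $d_{i,C}$ is at distance 2 from $o_i$ and therefore violates (4). Set it to $o_i$.

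The variables $d_{3-i,C}$ and $z$ need no update.

After $N$ updates of $h$ we have $o_1=o_2=-1$ and $R_1=R_2=R^*$. After each later update of $h$ we set $a_1=a_2=-h$, and nothing else is violated at the new levels. Since $h$ ends at 0, the run returns $\tau$. ❑

An open formula cannot express an exact machine step. However, it can express a step with a tolerance that shrinks fast enough.

We use nondeterministic machines with two stacks over the alphabet $\{2,4\}$ and states $0,\dots,s$, where $s\ge1$. Such a machine starts in state 0 with the input word on the first stack and the second stack empty. It accepts by entering state $s$. An instruction tests the state and the two top symbols, the top of an empty stack being 0. It then changes the state and applies one operation to each stack: keep, push a symbol, or pop a nonzero top symbol. These machines simulate Turing machines with polynomial overhead.

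**Lemma 5.** *For every such machine there are an open formula $\Phi$, a point $R^*$ with $\Phi(R^*,R^*)$, and a polynomial-time map $w\mapsto R^0$ with the following properties. An accepting computation on $w$ with $t$ steps yields a $\Phi$-path from $R^0$ to $R^*$ of length $t+1$. Conversely, such a path of length $t$ yields an accepting computation with at most $t$ steps.*

*Proof.* Encode a stack $\gamma=\gamma_1\gamma_2\dots$, top first, as $\langle\gamma\rangle=\sum_i\gamma_i10^{-i}$. Keeping, pushing $c$ and popping $c$ act on codes by the maps $X\mapsto X$, $X\mapsto(X+c)/10$ and $X\mapsto10X-c$. If an operation turns $\gamma$ into $\gamma'$, then its map has slope $10^{|\gamma|-|\gamma'|}$. Also, $10\langle\gamma\rangle$ differs from the top symbol by at most $4/9$.

Write $R=(Q,X,Y,E)$. Consider an instruction leading from state $i$ with top symbols $c_X,c_Y$ to state $j$, with stack maps $f_X,f_Y$. Associate with it the conjunction of
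$$
\begin{gathered}
|sQ-i|<\tfrac12,\qquad |sQ'-j|<\tfrac12,\qquad |10X-c_X|<1,\qquad |10Y-c_Y|<1,\\
|X'-f_X(X)|<E',\qquad |Y'-f_Y(Y)|<E',\qquad 20E'<E .
\end{gathered}
$$
Let $\Phi$ be the disjunction of these conjunctions and of $|sQ-s|<\frac12$. Put
$$R^0=(0,\langle w\rangle,0,10^{-|w|-2}),\qquad R^*=(1,0,0,0).$$

Given an accepting computation, encode state $i$ by $Q=i/s$ and the stacks by their exact codes, and divide $E$ by 40 at every step. One further step leads to $R^*$.

Conversely, take a path from $R^0$ to $R^*$ and cut it at its first point with $|sQ-s|<\frac12$. Each remaining step satisfies the conjunction of some instruction. We claim that these instructions form a computation, and that after $t$ steps its state $i$ and its first stack $\gamma$ satisfy
$$|sQ_t-i|<\tfrac12,\qquad |X_t-\langle\gamma\rangle|\le(1-2^{-t})\,10^{-|\gamma|-2},\tag{6}$$
with the same estimate for the second stack. This is true for $t=0$.

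Assume (6). The next instruction then tests for the correct state. The number $10X_t$ is within $\frac49+\frac1{10}<1$ of the true top symbol, and also at distance less than 1 from $c_X$. Both are even integers, so they coincide. The same holds for the second stack, and hence the instruction is applicable.

The new first stack $\gamma'$ has length at most $|w|+t+1$, so
$$E_{t+1}<20^{-t-1}\,10^{-|w|-2}\le2^{-t-1}\,10^{-|\gamma'|-2}.$$
By the remark on slopes, $|f_X(X_t)-\langle\gamma'\rangle|\le(1-2^{-t})10^{-|\gamma'|-2}$. Adding the two estimates gives (6) for $t+1$. At the end of the cut path the state is $s$, so the computation accepts. ❑

*Proof of Theorem 1.* Membership is Lemma 2. For hardness, take a language in 2-NEXPTIME. It is recognised by a two-stack machine that accepts each word $w$ of the language within $2^{2^m}-6$ steps, where $m$ is a polynomial in $|w|$. Apply Lemma 5 and then Lemma 4. The resulting solution $\tau$ is reachable exactly when $w$ is accepted. Finally, translating all variables by constants maps runs to runs, so we can make the initial assignment zero. ❑

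## 6 Systems with a Single Run

Theorem 1 exploits the freedom of the algorithm and concerns one particular target. We now show that it is hard to find even one reachable solution. The notation of this section is independent of Sections 4 and 5.

**Theorem 2.** *For every language $\mathcal L$ in EXPTIME there is a polynomial-time map taking a word $w$ to a system $S_w$, with its variable order, and a variable $z$ such that:*

1. *every constraint has at most four variables and integer coefficients in $[-2,2]$;*
2. *the solution set is a segment on which $z$ ranges over $[0,1]$ and all other variables are constant;*
3. *CRA has exactly one run from the zero assignment, and this run uses only the values $-1,0,1$ and has at least $2^{|w|}$ inferences;*
4. *the run returns $z=1$ if $w\in\mathcal L$, and $z=0$ otherwise.*

By the time hierarchy theorem, it follows that no polynomial-time algorithm finds a reachable solution of every satisfiable system. The proof uses the derived constraints as a memory of exponential size.

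**Programs.** Consider a device with a bit $z$, initially 0, and cells with positive integer addresses, initially unmarked. It has four instructions.

- SKIP does nothing.
- CLEAR sets $z=0$.
- WRITE $\alpha$ marks cell $\alpha$ if $z=1$.
- READ $\alpha$ sets $z=1$ if cell $\alpha$ is unmarked.

The usual tableau construction (see [12, Chapter 20]) gives for each $w$ a circuit of NAND gates $1,\dots,G$, where $G=2^{\mathrm{poly}(|w|)}$, whose last gate has value 1 exactly when $w\in\mathcal L$. The inputs of a gate are earlier gates, and a gate without inputs has value 0. Whether $i$ is an input of $j$ can be decided in time polynomial in $|w|$.

We evaluate this circuit using pairs of gates as addresses. For $j=1,\dots,G$ execute:

1. CLEAR;
2. for $i=1,\dots,G$: READ $(i,j)$ if $i$ is an input of $j$, and SKIP otherwise;
3. for $i=1,\dots,G$: WRITE $(j,i)$ if $i>j$, and SKIP otherwise.

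By induction, after the $j$-th group $z$ is the value of gate $j$. Pad the program with SKIPs to length $2^{r-1}$, where $|w|<r\le\mathrm{poly}(|w|)$. Each instruction is computable from its position in polynomial time. No cell is written twice, and no cell is used after it has been read.

**Delayed constraints.** Let $\varphi$ be a linear polynomial and let $b_1,\dots,b_h$ be distinct variables. The *delayed constraint* $\varphi\ge0$ with *scope* $b_1,\dots,b_h$ is the following block of constraints:
$$e_i\ge0\ \ (0\le i\le h),\qquad e_0\le0,\qquad \varphi+2e_h\ge0,$$
$$e_i\le e_{i-1}+b_i,\qquad e_i\le e_{i-1}+1-b_i\qquad(1\le i\le h).$$
Here $e_0\prec\dots\prec e_h$ are consecutive variables that occur nowhere else and lie above the scope and the variables of $\varphi$. If the scope has values in $\{0,1\}$, then the block is equivalent to $e_0=\dots=e_h=0$ and $\varphi\ge0$.

For $\alpha\in\{0,1\}^h$ put $\Delta_\alpha=\sum_{\alpha_i=0}b_i+\sum_{\alpha_i=1}(1-b_i)$. We call $\varphi+2\Delta_\alpha\ge0$ the *instance at* $\alpha$.

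**Lemma 6.** *Suppose that all $e_i$ are initially 0, and that whenever the algorithm enters the block, the scope has a value $\alpha\in\{0,1\}^h$ and $\varphi\sigma\ge-2$. Then no $e_i$ is ever updated. If $\varphi\sigma\ge0$, the block is crossed without inferences. Otherwise the algorithm makes a uniquely determined sequence of CR-inferences that ends with the instance at $\alpha$.*

*Proof.* We show inductively that the $e_i$ stay 0, that no upper bounds are added to the block, and that every lower bound at level $e_i$ other than $e_i\ge0$ has the form
$$\varphi+2(e_i+l_{i+1}+\dots+l_h)\ge0,\qquad l_j\in\{b_j,\,1-b_j\}.$$
As $\varphi\sigma\ge-2$, such a constraint is violated exactly when $\varphi\sigma<0$ and all $l_j\sigma=0$. So nothing is violated if $\varphi\sigma\ge0$.

Otherwise each level has at most one violated constraint, and level $e_h$ has one. The algorithm stops at the lowest such level $e_i$. There the violated lower bound has value $-\varphi\sigma/2\in(0,1]$, and all other lower bounds are at most 0. One upper bound has value 0, and the other, if $i>0$, has value 1. Hence there is exactly one conflict.

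If $i>0$, the resolvent is a violated constraint of the displayed form at level $e_{i-1}$, and the argument repeats. If $i=0$, it is the instance at $\alpha$. ❑

**The system.** The variables of $S_w$ form four groups, listed here in increasing order.

*The counter* has variables $c_1\prec p_1\prec\dots\prec c_r\prec p_r$. With $p_0$ standing for 0, its constraints are
$$0\le c_k\le1,\qquad |p_{k-1}-c_k|\le p_k,\qquad p_k\le p_{k-1}+c_k,\qquad p_k\le2-p_{k-1}-c_k .$$
For Boolean $p_{k-1}$ and $c_k$, the interval of $p_k$ is the single point $p_{k-1}\oplus c_k$. The *time* is the number $t$ with binary digits $p_1\dots p_r$.

*The control* is a polynomial-size circuit of binary NAND gates with inputs $p_1,\dots,p_r$. Its gates are variables, in topological order. A gate $g$ with inputs $a,b$ has the constraints
$$g\ge1-a,\qquad g\ge1-b,\qquad g\le1,\qquad g\le2-a-b .$$
For Boolean inputs, its interval is the single correct value. Distinct gates output three bits $\kappa,\mu,\rho$ and the bits of the *displayed address*.

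Each instruction occupies two consecutive times. At the first of them, $\kappa=1$ for CLEAR, $\mu=1$ for WRITE, and $\rho=1$ for READ. The address $\alpha$ is displayed at the first time of READ $\alpha$ and at the second time of WRITE $\alpha$. In all other cases the outputs are zero.

*The processor* has variables $s\prec x\prec z\prec y$ and constraints
$$0\le s\le\rho,\qquad |x|\le\rho,\qquad z\ge0,\qquad z\ge-x,\qquad z\le1-\kappa,$$
$$y\le1,\qquad y\ge z+2\mu-2,\qquad C:\ y\ge\rho-s .$$

*The delayed constraints* are, in increasing order of their blocks:

- $B:\ 1-\rho-x-y\ge0$, with the address bits as scope;
- $A:\ \mu+x-y\ge0$, with the same scope;
- for $k=r,r-1,\dots,1$, the two constraints $\pm(c_k+p_{k-1}-1)\ge0$, with scope $p_1,\dots,p_{k-1}$.

The counter and the control will always have Boolean values. When a block is entered, the processor constraints hold, so $|x|\le1$ and $y\le1$. Thus the hypothesis of Lemma 6 is satisfied.

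*Round* $t$ starts when the algorithm leaves the counter with time $t$. It ends when the algorithm has crossed the blocks of $B$ and $A$. Each round begins with the forced updates of the control.

**Lemma 7.** *Suppose that rounds $0,\dots,t$ have taken place without adding a constraint below the processor. If $t<2^r-1$, then the algorithm proceeds to round $t+1$ without any choice, and the only constraint it adds outside the blocks is an instance at a level $c_k$. If $t=2^r-1$, then it returns the current assignment.*

*Proof.* The two delayed constraints with index $k$ both hold exactly when $p_k=1$. This proves the last claim.

Otherwise write $t=\alpha01\dots1$, with the displayed zero in position $k$. The first violated delayed constraint has index $k$, and by Lemma 6 its instance at $\alpha$ is derived at level $c_k$. Together with $0\le c_k\le1$, this instance leaves only the opposite Boolean value for $c_k$.

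By induction on $t$, an instance at $\beta$ appears at a level $c_j$ only in the step from $\beta01\dots1$ to $\beta10\dots0$. So all older instances at level $c_k$ belong to prefixes different from $\alpha$. For $j>k$, all instances at level $c_j$ belong to prefixes different from the prefix of $t+1$. Each of these instances has $\Delta_\beta\ge1$ when its level is visited, and therefore allows all of $[0,1]$.

Thus $c_k$ flips, no other $c_j$ changes, and $p_k,\dots,p_r$ flip in turn. The new time is $\alpha10\dots0=t+1$. ❑

**Lemma 8.** *The rounds involve no choices and add no constraints below the processor. Initially and after each instruction, $s=x=y=0$ and $z$ equals the bit of the device. Moreover, if address $\alpha$ has not been read, then the instance of $A$ at $\alpha$ is present exactly when $\alpha$ is marked, and no other processor constraint has been derived for $\alpha$.*

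*Proof.* We use induction on the instructions, applying Lemma 7 between rounds. The constraints derived at the processor levels will be among
$$
\begin{array}{ll}
A_\alpha:\ y\le\mu+x+2\Delta_\alpha,&\quad B_\alpha:\ y\le1-\rho-x+2\Delta_\alpha,\\
A'_\alpha:\ x\ge\rho-\mu-s-2\Delta_\alpha,&\quad B'_\alpha:\ x\le1-2\rho+s+2\Delta_\alpha,\\
D_\alpha:\ s\ge\tfrac12(3\rho-\mu-1)-2\Delta_\alpha.&
\end{array}
$$
Here $A_\alpha$ and $B_\alpha$ are the instances, $A'_\alpha$ and $B'_\alpha$ are their resolvents with $C$, and $D_\alpha$ is the resolvent of $A'_\alpha$ and $B'_\alpha$.

Throughout we shall have $s,z,y\in\{0,1\}$ and $x\in\{-1,0,1\}$. Hence every lower bound in the processor is at most 1, and every upper bound is at least $-1$. If $\alpha$ is not displayed, then $\Delta_\alpha\ge1$, so its lower bounds are at most $-1$ and its upper bounds are at least 1. Such constraints are never violated and take part in no conflict, and we ignore them.

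If $s=x=y=0$, $\kappa=\mu=\rho=0$, and nothing has been derived for the displayed address, then the processor constraints and $A,B$ hold and nothing happens. This covers SKIP. We consider the other instructions in turn. In each update below, the interval is a single point.

*CLEAR.* In the first round the interval of $z$ is $\{0\}$, so $z$ becomes or stays 0. Nothing else happens in either round.

*WRITE $\alpha$.* If $z=0$, nothing happens. Let $z=1$. In the first round $\mu=1$ forces $y=1$, and both $A$ and $B$ hold. In the second round $\mu=0$, so $B$ holds and $A$ is violated. The algorithm derives $A_\alpha$, which together with $C$ forces $y=0$.

*READ $\alpha$.* In the first round $\rho=1$. While $s=0$, the relevant constraints evaluate to
$$C:\ y\ge1,\qquad A_\alpha:\ y\le x,\qquad B_\alpha:\ y\le-x,\qquad A'_\alpha:\ x\ge1,\qquad B'_\alpha:\ x\le-1 .$$
The lower bound $y\ge z-2$ is at most $-1$ and plays no role. There are two cases.

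- *The cell is marked*, so $A_\alpha$ is present. At level $y$ the only conflict is $(C,A_\alpha)$. It gives $A'_\alpha$, which forces $x=1$. The variable $z$ is unaffected, and $y$ is forced to 1. Now $B$ is violated, so $B_\alpha$ is derived. The only conflict is $(C,B_\alpha)$, which gives $B'_\alpha$.
- *The cell is unmarked.* First $y$ is forced to 1. Then $B$ is violated, so $B_\alpha$ is derived. The only conflict is $(C,B_\alpha)$. It gives $B'_\alpha$, which forces $x=-1$. The constraint $z\ge-x$ now makes $z=1$. The value $y=1$ satisfies its level and $B$, but $A$ is violated, so $A_\alpha$ is derived. The only conflict is $(C,A_\alpha)$, which gives $A'_\alpha$.

In both cases the algorithm is now at level $x$, where the only conflict is $(A'_\alpha,B'_\alpha)$. It derives $D_\alpha$, which forces $s=1$. Then $A'_\alpha$ and $B'_\alpha$ force $x=0$, the variable $z$ keeps its value, and $C$ and $A_\alpha$ force $y=0$. Both $A$ and $B$ hold, so the round ends. In the second round $\rho=0$ forces $s=0$, and nothing else changes. ❑

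*Proof of Theorem 2.* Item 1 holds by inspection. The zero assignment satisfies the counter constraints with time 0. By Lemmas 7 and 8, the run is unique, uses only the values $-1,0,1$, increments the time $2^r-1\ge2^{|w|}$ times, and executes the program. This proves items 3 and 4.

For item 2, take any solution. By induction on $k$, the delayed constraints with index $k$ have a Boolean scope, so $c_k=1-p_{k-1}$ and $p_k=1$. This determines the control, with $\kappa=\mu=\rho=0$, and makes all block variables zero. Then $s=x=0$, and $y=0$ by $C$ and $A$. The remaining constraints say exactly that $0\le z\le1$. ❑

## 7 Finding a Reachable Solution

Runs can be doubly exponential, so an upper bound matching Theorem 2 needs an argument. We use the midpoint strategy considered in [9, Section 8], extended to unbounded intervals. Select $(L+U)/2$ in $[L,U]$, select $L+|L|+1$ in $[L,\infty)$, and select $U-|U|-1$ in $(-\infty,U]$. The interval at an update is never the whole line.

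**Theorem 3.** *With this selection of values and any selection of conflicts, CRA makes $2^{\mathrm{poly}(\ell)}$ inferences on numbers with $2^{\mathrm{poly}(\ell)}$ bits. Hence a reachable solution of a satisfiable system can be found in exponential time.*

*Proof.* The *height* of a reduced fraction is the larger of the absolute values of its numerator and denominator. Suppose that all values taken by $x_1,\dots,x_{k-1}$ have height at most $H\ge1$. By Lemma 1, the value of any bound at level $k$ has height at most $nBH^n$. So any value selected for $x_k$ has height at most $3(nBH^n)^2$. By induction on $k$, all values and bounds have height at most $2^\beta$, where $\beta=2^{\mathrm{poly}(\ell)}$.

Consider a period in which $x_1,\dots,x_{k-1}$ are not updated. The intervals at successive updates of $x_k$ are nested, and each excludes the value selected in the previous one.

- While the intervals have the form $[L,\infty)$, the endpoint exceeds 1 after one step and at least doubles afterwards. The other unbounded case is symmetric. This accounts for at most $\beta+2$ updates.
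- Once they are bounded, their length at least halves at each step. A nonzero length lies between $2^{-2\beta}$ and $2^{\beta+1}$, and length zero occurs at most once. This accounts for at most $3\beta+3$ updates.

Let $M_k$ be one plus the total number of updates of $x_1,\dots,x_k$. There are $M_{k-1}$ periods, so $M_k\le(4\beta+6)M_{k-1}$, and $M_n\le(4\beta+6)^n$. Each CR-inference lowers the level, so at most $n$ of them occur in a row. ❑

## 8 Extensions

We note two further consequences of the constructions.

*Shortest runs.* Apply Lemmas 4 and 5 to a machine that accepts every word $w$ in doubly exponential time, but only after at least $2^{2^{|w|}}$ steps. We obtain instances of size polynomial in $|w|$ in which $\tau$ is reachable, while every run returning $\tau$ has at least $2^{2^{|w|}}$ inferences.

*Removal of redundant constraints.* In [9, Section 8] a constraint is called redundant if it follows from the other constraints of the same or smaller levels. Theorem 2 remains true if such constraints are removed, one at a time and by any policy.

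To see this, compare such an execution with the run without removals, assuming that they have made the same inferences so far. For each $k$, their constraints of levels up to $k$ have the same solutions. The assignment satisfies the levels below the current one, so the current interval is the same in both. If it is empty, then the smaller system has a conflict, which must be the unique conflict of the larger system. So the next inference is also the same.

## 9 Related Work

The algorithm, its correctness, and the observation that Fourier-Motzkin elimination yields all solutions are from [9]. Heuristics for CRA are compared experimentally in [10]. Cheung [2] proves an exponential lower bound for the related bound propagation method. We know of no earlier study of the set of outputs of CRA.

The closest results concern pivoting algorithms. Disser and Skutella [3] show that the simplex method implicitly solves all problems in NP. Adler, Papadimitriou and Rubinstein [1] construct a pivoting rule for which it is PSPACE-complete to decide whether a given basis is visited. Fearnley and Savani [4] prove PSPACE-completeness of computing the solution found by Dantzig's rule. Goldberg, Papadimitriou and Savani [6] prove the same for finding any equilibrium that the Lemke-Howson algorithm can return, which is the analogue of the problem in Theorem 2.

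These algorithms store only a polynomial amount of information, which keeps their problems in PSPACE. CRA goes beyond this bound because it keeps its derived constraints and can select values of very high precision.

Several ingredients of our proofs are borrowed.

- A clock driving two copies of a configuration that take turns appears in [4].
- The counter follows the Gray code order familiar from the Klee-Minty cube [7], and the instances use the standard big-$M$ encoding of a conditional constraint.
- Encoding stacks by digit expansions and affine maps is standard; see [8].
- Building the integers up to $N^2$ from those up to $N$ by sums and products goes back to lower bounds for theories of addition [5], where quantifier alternation is available.

Keeping a value until it is violated resembles phase saving in SAT solving [13]. Our lower bounds depend on this feature. We do not claim them for related procedures, such as [11], in which variables are assigned afresh after backtracking.

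## 10 Conclusions

For a given variable order and initial assignment, recognising the solutions that conflict resolution can return is 2-NEXPTIME-complete. Producing one of them is EXPTIME-hard and possible in exponential time, and the hardness holds for every way of selecting conflicts and values. Both reductions prescribe the variable order. We leave open whether producing a reachable solution stays hard when the order is random, as in the implementation of [9], or is chosen by the solver.
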